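# An algebraic proof of the oracle inequality for convolutional event classifiers

Claude

*Autonomous unpublished manuscript*

*Abstract:* This note gives a short, self-contained proof of the oracle inequality of Xu and Fryzlewicz (2026) for convolutional neural network (CNN) classifiers of time series windows, together with their representation and approximation theorems. The original argument imports the Vapnik–Chervonenkis (VC) uniform deviation inequality and ReLU networks for squaring and multiplication. We replace the VC inequality by a calculation with one sum of products. Expanding the products gives its mean exactly, and pairing their factors shows that its conditional mean is large whenever empirical risk minimisation fails. Markov's inequality is the only probability inequality used. Both quadratic statistics are approximated through one telescoping identity. No assumption is added, and the complexity penalty can be divided by three whenever the original bound is nontrivial.

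## 1 Introduction

A price window can be unusual in several ways, and each has its own classical statistic. If a class of neural networks contains the corresponding decision rules, a network trained in that class should perform almost as well as the best of them. Li et al. (2024) made this precise for CUSUM rules. Xu and Fryzlewicz (2026) did so for a convolutional class that accommodates range, drawup, drawdown, slope change, realised volatility and autoregressive explosiveness. Their Theorems 1–5 construct the networks, and their theory culminates in the oracle inequality of their Theorem 9, which is our main target.

The original proof takes its two substantial steps from the literature. One is the approximation of squares and products by Yarotsky (2017), which identifies dyadic interpolants with sums of sawtooth functions. The other is the uniform deviation inequality of Vapnik and Chervonenkis (1971). Its usual proof combines a symmetrisation of tail probabilities, random signs, Hoeffding's inequality and a bound on the growth function (Devroye et al., 1996, Chapters 12 and 13).

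Shorter routes to both steps are known. Huybrechs (2025) obtains the square from a folding recursion. Catoni (2007) derives VC bounds from exponential moments on an exchangeable enlarged sample. A recent elementary treatment is that of Portier (2026), who obtains relative deviation bounds from Jensen's inequality, random signs and a sub-Gaussian estimate. The oracle inequality, however, concerns only classifiers that do at least as well as a fixed competitor on the training sample. This restriction makes all three of those tools unnecessary.

This note makes three contributions. First, we bound the excess risk by expanding one sum of products and pairing its factors. This is the main simplification, and we have not seen the bound proved in this way. Second, we treat both quadratic statistics with one recursion, using three channels for realised volatility and six for the autoregressive statistic. No interpolation argument or separate multiplication network is needed. Third, we deduce Theorems 1–5 and 9 of Xu and Fryzlewicz (2026) in full, without quoting any result from approximation theory or learning theory. Their Theorems 6–8 concern individual rules under particular models, play no part in Theorem 9, and are not treated here.

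Several ingredients are borrowed. The second sample and its exchange symmetry come from Vapnik and Chervonenkis (1971). The counting bound is due to them, Sauer (1972) and Shelah (1972), and we prove it by the usual induction with a weight inserted. Products of factors with mean one are familiar from testing by betting, and factors of the form we use appear in the two-sample tests of Shekhar and Ramdas (2024). Our recursion for the square is the reflection variant mentioned by Huybrechs (2025, Section 3.3). The exact representations and the assembly of clipped branches are those of Xu and Fryzlewicz (2026), written more briefly. Their numerical supplement also expresses each autoregressive term through three squares, where we use two.

Section 2 fixes the notation, Section 3 states the results and Section 4 concludes. Complete proofs appear in the Supplementary Material.

## 2 Methodology

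### 2.1 Classical statistics

Let $\boldsymbol X=(X_1,\ldots,X_T)\in\mathbb R^T$ be a window with label $Y\in\{0,1\}$. Its range is $\mathcal R(\boldsymbol X)=\max_tX_t-\min_tX_t$. For $T\ge2$, its maximum drawup and drawdown, realised volatility and autoregressive statistic are

$$
D^\pm(\boldsymbol X)=\max_{s<t}\{\pm(X_t-X_s)\},\qquad
V(\boldsymbol X)=\sum_{t=1}^{T-1}(X_{t+1}-X_t)^2,\qquad
S_{AR}(\boldsymbol X)=\sum_{t=1}^{T-1}X_t(X_{t+1}-X_t).
$$

For $T\ge5$ and $3\le\tau\le T-2$, let $C_\tau(\boldsymbol X)$ be the least squares slope of $X_t$ against $t$ over $t\le\tau$, minus the corresponding slope over $t>\tau$. Each $C_\tau$ is linear in $\boldsymbol X$. The slope change statistic is $S(\boldsymbol X)=\max_\tau|C_\tau(\boldsymbol X)|$.

### 2.2 The CNN classifier class

We use the architecture in Definition 1 of Xu and Fryzlewicz (2026). Put $\sigma(x)=\max\{x,0\}$. A *branch* starts from the single channel $(X_t)$ and applies a sequence of blocks. A block with kernel size $k$ maps channels $Z_{i,t}$ to channels

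$$
\sigma\Big(\beta_j+\sum_i\sum_{r=0}^{k-1}w_{j,i,r}Z_{i,t+r}\Big),
$$

without padding, and may be followed by local maximum or average pooling. The branch ends with *output channels* $G_{s,t}$. These are affine in the last channels at time $t$, with coefficients that do not depend on $t$. Each output channel supplies a maximum feature $\max_tG_{s,t}$ and a sum feature $\sum_tG_{s,t}$.

The features of all branches enter the *head*. This is a fully connected ReLU network with $L_H\ge0$ hidden layers, each of width at least two, and two affine outputs $\ell_0,\ell_1$. The score is $f=\ell_1-\ell_0$. The depth and hidden widths of the head are arbitrary but fixed throughout.

**Definition 1.** An *architecture* specifies the branches, their kernel sizes, channel numbers and pooling operations. Its *CNN classifier class* consists of the rules $\mathbb I\{f>0\}$ as all weights and biases vary.

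Every affine function $g$ of the features is a score. Indeed, $\sigma(g)$ and $\sigma(-g)$ can pass unchanged through further hidden layers, and their difference is $g$.

## 3 Representation, approximation and risk bounds

### 3.1 Exact representation

The first result collects Theorems 1–3 of Xu and Fryzlewicz (2026), with the same architectures.

**Theorem 1 (Range, directional and slope classifiers).** *Let $\lambda\in\mathbb R$. Every branch below has one block and no local pooling.*

1. *For $T\ge1$, $\mathcal R-\lambda$ is a score of one branch with kernel size one, two channels and two output channels.*
2. *For $T\ge2$, both rules $\mathbb I\{D^\pm>\lambda\}$ belong to the class with $T-1$ branches of kernel sizes $2,\ldots,T$, each having one channel and one output channel.*
3. *For $T\ge5$, $\mathbb I\{S>\lambda\}$ belongs to the class with $2(T-4)$ branches of kernel size $T$, each having one channel and one output channel.*

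### 3.2 Uniform approximation

The next result gives their Theorems 4 and 5 with explicit depth and width.

**Theorem 2 (Realised volatility and autoregressive statistics).** *Let $T\ge2$, $M>0$, $\epsilon>0$ and*

$$
L=1+\big\lceil\log_4\{1+(T-1)M^2/\epsilon\}\big\rceil .
$$

*For each $G\in\{V,S_{AR}\}$ there is a score $f$ with $|f-G|\le\epsilon$ on $[-M,M]^T$. It uses one branch with $L$ blocks of kernel sizes $2,1,\ldots,1$, no local pooling and one output channel. Each block has three channels for $V$ and six for $S_{AR}$. For every $\lambda\in\mathbb R$, the rules $\mathbb I\{f>\lambda\}$ and $\mathbb I\{G>\lambda\}$ agree at all points of $[-M,M]^T$ where $|G-\lambda|>\epsilon$.*

These scores are applied to unbounded inputs after the coordinatewise map

$$
\operatorname{clip}_M(x)=\sigma(x+M)-\sigma(x-M)-M. \tag{3.1}
$$

The three comparators of the oracle inequality are $\overline h_S=\mathbb I\{S>\lambda_S\}$ and

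$$
\overline h_G(\boldsymbol X)=\mathbb I\{f^G(\operatorname{clip}_{M_G}(\boldsymbol X))>\lambda_G+\epsilon_G\},\qquad G\in\{V,AR\}.
$$

Here $f^V$ and $f^{AR}$ are CNN scores chosen to approximate $V$ and $S_{AR}$. Theorem 2 provides one choice, and any other is allowed.

### 3.3 Generalisation bounds for the common class

Let $Z_i=(\boldsymbol X^{(i)},Y^{(i)})$, $i=1,\ldots,N$, be independent copies of $(\boldsymbol X,Y)$, whose law is arbitrary. Write

$$
\operatorname{err}(h)=\mathbb P\{h(\boldsymbol X)\ne Y\},\qquad
\widehat{\operatorname{err}}(h)=\frac1N\sum_{i=1}^N\mathbb I\{h(\boldsymbol X^{(i)})\neq Y^{(i)}\}.
$$

A class *shatters* a finite set if it produces every labelling of that set. Its VC dimension is the largest size of a shattered set. The following result takes the place of the uniform deviation inequality.

**Theorem 3 (Comparison with one fixed classifier).** *Let $\mathcal H$ be a CNN classifier class of VC dimension $d$, where $1\le d\le N$, and put $K=(2eN/d)^d$. Fix $h_0\in\mathcal H$ and $0<\rho\le1/2$. Outside an event of probability at most $K(1+\rho^2)^{-N/2}$, every $h\in\mathcal H$ with $\widehat{\operatorname{err}}(h)\le\widehat{\operatorname{err}}(h_0)$ satisfies*

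$$
\operatorname{err}(h)<\operatorname{err}(h_0)+\rho .
$$

The condition on $h$ says that it beats $h_0$ on at least as many training windows as it loses to $h_0$. The proof matches each loss with a win, and the base $1+\rho^2$ comes from multiplying the two corresponding factors.

We can now state the main result, Theorem 9 of Xu and Fryzlewicz (2026). Put

$$
r_N(d,\delta)=\sqrt{\frac{8d\log(2eN/d)+8\log(4/\delta)}{N}}.
$$

**Theorem 4 (Oracle inequality).** *Let $T\ge5$, and let $\overline h_S,\overline h_V,\overline h_{AR}$ be deterministic comparators as in Section 3.2. Some fixed CNN classifier class $\mathcal H$, with parallel branches and the prescribed head, contains all three. Suppose that its VC dimension $d$ satisfies $1\le d\le N$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every minimiser $\widehat h$ of $\widehat{\operatorname{err}}$ over $\mathcal H$ satisfies*

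$$
\operatorname{err}(\widehat h)\le\inf_{h\in\mathcal H}\operatorname{err}(h)+2r_N(d,\delta)
\le\min_{G\in\{S,V,AR\}}\operatorname{err}(\overline h_G)+2r_N(d,\delta). \tag{3.2}
$$

**Remark 1.** The bound (3.2) is trivial when $r_N(d,\delta)>1/2$. In every other case, the same proof allows $2r_N(d,\delta)$ to be replaced by $\tfrac23r_N(d,\delta)$.

## 4 Conclusion

The oracle inequality and the network constructions behind it can be proved from first principles in a few paragraphs. From the classical VC argument we have kept the second sample and the count of labellings. Tail symmetrisation, Jensen's inequality, auxiliary random signs and sub-Gaussian estimates are not used. The proof of Theorem 3 refers to the network structure only for measurability, so it applies unchanged when branches for further statistics are added.

---

# Supplementary Material

## S.1 Proofs

### S.1.1 Proof of Theorem 1 (exact representation)

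For the range, take the channels $\sigma(X_t)$ and $\sigma(-X_t)$. Their differences give output channels $X_t$ and $-X_t$, whose maximum features add up to $\mathcal R$. The head subtracts $\lambda$.

For the other rules, use the scores

$$
\sum_{k=1}^{T-1}\max_{1\le t\le T-k}\sigma\{\pm(X_{t+k}-X_t)-\lambda\}
\qquad\text{and}\qquad
\sum_{\tau=3}^{T-2}\{\sigma(C_\tau-\lambda)+\sigma(-C_\tau-\lambda)\}.
$$

Each term is the maximum feature of one branch of the stated form. A sum of nonnegative terms is positive exactly when some term is positive. These scores are therefore positive exactly when $D^\pm>\lambda$ and $S>\lambda$, respectively. ∎

### S.1.2 Proof of Theorem 2 (quadratic statistics)

Let $|u|\le2M$ and $a_l=2^{1-l}M$. Starting from $u_0=u$ and $s_0=0$, define

$$
u_l=|u_{l-1}|-a_l,\qquad s_l=s_{l-1}+2a_l|u_{l-1}|.
$$

Since $a_{l-1}=2a_l$, induction gives $|u_l|\le a_l$. Expanding the square gives $s_l+u_l^2=s_{l-1}+u_{l-1}^2+a_l^2$. By telescoping, $q(u)=s_L-\sum_{l=1}^La_l^2$ satisfies

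$$
0\le u^2-q(u)=u_L^2\le4^{1-L}M^2\le\frac{\epsilon}{T-1}. \tag{S.1}
$$

Let layer $l$ hold $\sigma(u_{l-1})$, $\sigma(-u_{l-1})$ and $\sigma(s_{l-1})=s_{l-1}$. The first two add up to $|u_{l-1}|$, so $u_l$ and $s_l$ are affine in this layer. Hence $q$ is computed by $L$ ReLU layers of width three and an affine output.

If $u$ is a linear form in $(X_t,X_{t+1})$, these layers are convolutional blocks with kernel sizes $2,1,\ldots,1$. Running one copy, or two copies side by side, and taking the sum feature gives the scores

$$
\sum_{t=1}^{T-1}q(X_{t+1}-X_t)
\qquad\text{and}\qquad
\sum_{t=1}^{T-1}\big\{q(X_{t+1}/2)-q(X_{t+1}/2-X_t)\big\}.
$$

With squares in place of $q$, these equal $V$ and $S_{AR}$, because $x(y-x)=(y/2)^2-(y/2-x)^2$. On $[-M,M]^T$ all arguments of $q$ lie in $[-2M,2M]$. The errors in (S.1) have the same sign, so each summand in either score is in error by at most $\epsilon/(T-1)$. Thus $|f-G|\le\epsilon$. Where $|G-\lambda|>\epsilon$, it follows that $f-\lambda$ has the sign of $G-\lambda$. ∎

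### S.1.3 Proof of Theorem 3 (comparison with one classifier)

*Step 1: counting labellings.* Let $0<\theta\le1$. We claim that if $A\subseteq\{0,1\}^n$ shatters no set of more than $k$ coordinates, then $|A|\le\theta^{-k}(1+\theta)^n$.

If $n=0$ or $k=0$, then $|A|\le1$ and the claim holds. Otherwise delete the last coordinate. Let $A'$ be the set of resulting vectors and $A''$ the set of those arising twice. A set shattered by $A'$ is shattered by $A$. A set shattered by $A''$ is shattered by $A$ even after the last coordinate is added to it. Induction on $n$ gives

$$
|A|=|A'|+|A''|\le(\theta^{-k}+\theta^{1-k})(1+\theta)^{n-1}=\theta^{-k}(1+\theta)^n .
$$

Take $n=2N$, $k=d$ and $\theta=d/(2N)$. Since $(1+\theta)^{2N}\le e^d$, the class $\mathcal H$ labels any $2N$ windows in at most $K$ ways.

*Step 2: expanding a sum of products.* Put

$$
g_h(\boldsymbol x,y)=\mathbb I\{h(\boldsymbol x)\ne y\}-\mathbb I\{h_0(\boldsymbol x)\ne y\}\in\{-1,0,1\}.
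$$

Let $Z_1',\ldots,Z_N'$ be an independent copy of the training sample, and let

$$
\mathcal W=\Big\{\big(g_h(Z_i')-g_h(Z_i)\big)_{i=1}^N:\ h\in\mathcal H\Big\}\subseteq\{-2,\ldots,2\}^N .
$$

By Step 1, $|\mathcal W|\le K$. Define

$$
F=\sum_{w\in\mathcal W}\prod_{i=1}^N(1+\rho w_i)
=\sum_{J\subseteq\{1,\ldots,N\}}\rho^{|J|}\sum_{w\in\mathcal W}\prod_{i\in J}w_i .
$$

Exchanging $Z_i$ with $Z_i'$ preserves the joint law and reflects $\mathcal W$ in coordinate $i$. It therefore negates the inner sum for every $J$ containing $i$. So all terms with $J\neq\varnothing$ have mean zero, and

$$
\mathbb EF=\mathbb E|\mathcal W|\le K. \tag{S.2}
$$

*Step 3: pairing losses with wins.* Fix a training sample for which the conclusion fails. Then some $h\in\mathcal H$ has $\sum_ig_h(Z_i)\le0$ and $\operatorname{err}(h)-\operatorname{err}(h_0)\ge\rho$. Let $\mathbb E'$ denote integration over the second sample only, so that $\mathbb E'g_h(Z_i')\ge\rho$.

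Since $\rho\le1/2$, every factor $1+\rho w_i$ is nonnegative. Keeping only the product belonging to $h$, and using the independence of the $Z_i'$, we obtain

$$
\mathbb E'F\ \ge\ \prod_{i=1}^N\big\{1+\rho\,\mathbb E'g_h(Z_i')-\rho g_h(Z_i)\big\}
\ \ge\ \prod_{i=1}^N\big\{1+\rho^2-\rho g_h(Z_i)\big\}.
$$

Because $\sum_ig_h(Z_i)\le0$, each index with $g_h(Z_i)=1$ can be paired with its own index having $g_h(Z_i)=-1$. A pair contributes $(1+\rho^2)^2-\rho^2\ge1+\rho^2$. An unpaired index has $g_h(Z_i)\le0$ and also contributes at least $1+\rho^2$. The pairs and unpaired indices number at least $N/2$ in total, so

$$
\mathbb E'F\ge(1+\rho^2)^{N/2}.
$$

By (S.2) and Markov's inequality, this event has probability at most $K(1+\rho^2)^{-N/2}$.

*Measurability.* On finitely many windows, slightly lowering a network's score through its output bias makes all scores nonzero without changing any label. By continuity, a network with rational parameters then gives the same labels. Hence $\mathcal W$ is generated by a fixed countable subclass of $\mathcal H$, and $F$ and its inner sums are measurable. ∎

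### S.1.4 Proof of Theorem 4 (oracle inequality)

For $G\in\{V,AR\}$, prepend to each branch of $f^G$ a block with kernel size one and channels $\sigma(X_t\pm M_G)$. By (3.1), the clipped input is affine in these channels. The next layer absorbs that affine map, so $f^G\circ\operatorname{clip}_{M_G}$ is a CNN score.

Place these branches beside those of part 3 of Theorem 1, and let $\mathcal H$ be the resulting class. Each comparator is recovered by using its own head, giving zero weight to the other branches and absorbing any remaining threshold into the output bias. Thus $\mathcal H$ contains all three comparators, which gives the second inequality in (3.2).

For the first inequality, write $r=r_N(d,\delta)$, so that $e^{Nr^2/8}=4K/\delta$. We may assume $r\le1/2$, since risks lie in $[0,1]$. Apply Theorem 3 with $\rho=r$ and a deterministic $h_0$ whose risk is within $r$ of the infimum. Then

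$$
\log(1+\rho^2)\ge\frac{\rho^2}{1+\rho^2}\ge\frac{4\rho^2}{5}\ge\frac{r^2}{4}, \tag{S.3}
$$

so the exceptional event has probability at most $Ke^{-Nr^2/8}\le\delta$. Every minimiser satisfies $\widehat{\operatorname{err}}(\widehat h)\le\widehat{\operatorname{err}}(h_0)$. Outside the exceptional event it therefore satisfies

$$
\operatorname{err}(\widehat h)<\operatorname{err}(h_0)+r\le\inf_{h\in\mathcal H}\operatorname{err}(h)+2r .
$$

This proves (3.2). For Remark 1, take instead $\rho=3r/5$, for which (S.3) still holds, and choose $h_0$ with risk within $r/15$ of the infimum. ∎
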